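# How much memory makes voting good for both heaven and hell?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ViSE (Voting in Stochastic Environment) model with Gaussian gains, every fixed quota sometimes loses to rejecting all proposals or to accepting all of them. We ask how many old ballots a rule must remember to avoid both deficits at every value of the unknown mean gain. We call such a rule safe. Society consists of $n$ individualists, and the old ballots come from the current environment. For every $n$, fifteen past rounds give one rule that is safe for all symmetric unimodal gain distributions. For sufficiently large $n$, eight rounds suffice: it is enough to use majority voting in which a current ballot counts as four old ones. Seven rounds then do not suffice for any rule, even if gains are known to be uniform. The least number of old ballots is
$$\lambda_*\,n\Bigl(1-\frac{4\pi^2+o(1)}{\ln^2 n}\Bigr),$$
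where $\lambda_*=8$ for uniform gains and for the whole symmetric unimodal class, and $\lambda_*=\pi(\pi-2)\approx3.59$ for Gaussian gains.

**Keywords:** ViSE model, Pit of losses, Weighted majority, Voting with memory, Unknown environment

## 1 Introduction

A voting rule ought to do at least as well as a society that skips the vote and simply rejects everything in bad times and accepts everything in good times. Chebotarev and Afonkin (2024) show that fixed quotas fail this test. With Gaussian gains and self-interested voters, each quota falls short in a sufficiently unfavorable environment ("hell") or in a sufficiently favorable one ("heaven"). The known remedy is to tune the threshold to the mean gain, which someone must then know.

A society that votes repeatedly has another source of information, namely its own voting record. We ask whether a finite record can remove both deficits completely, and how long it has to be.

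### 1.1 The ViSE model with memory

Society consists of $n$ agents. A proposal offers them independent capital gains distributed as $X^\mu=\mu+X^0$. The variable $X^0$ is integrable and has an even density $f$. As $\mu$ runs over $\mathbb R$, these distributions form a *symmetric location family*. The family is *unimodal* if $f$ is nonincreasing on $[0,\infty)$.

All agents are *individualists*: they vote 1 when their own gain is positive and 0 otherwise. Each ballot thus equals 1 with probability $p=\Pr(X^\mu>0)$.

Besides the $n$ current ballots, society keeps $M$ *old ballots*, cast on independent earlier proposals from the same environment. Remembering $r$ rounds means $M=rn$. A *rule with memory $M$* is any function $V:\{0,1\}^{n+M}\to[0,1]$, giving the probability of accepting the current proposal. It may be designed for given $n$ and $f$, but it cannot depend on $\mu$. We assume neither anonymity nor monotonicity.

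### 1.2 The pit of losses and safe rules

Let $G_V(\mu)$ be society's expected total gain from the current decision, a rejected proposal contributing zero. The *baseline rule* knows the sign of $\mu$ and earns $n\max\{\mu,0\}$. We call $V$ *safe* on a family if
$$G_V(\mu)\ge n\max\{\mu,0\}\qquad\text{for all }\mu\in\mathbb R .$$
A safe rule has neither a pit of losses at $\mu<0$ nor its counterpart at $\mu>0$.

Write $M_f(n)$ for the least memory of a rule that is safe on the family with density $f$. Write $M_{\rm uni}(n)$ for the least memory of a single rule that is safe on all symmetric unimodal families.

It is not obvious that these numbers are finite. A finite record sometimes makes hell look like heaven, and safety allows no expected loss at all.

### 1.3 Contributions

We answer three questions.

1. *Can a finite memory remove both deficits?* It can for symmetric unimodal gains: $M_{\rm uni}(n)\le15n$ for every $n$ (Theorem 4). For Gaussian or uniform gains and $n\ge2$, one past round is never enough (Proposition 3).

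2. *How much memory is necessary?* Suppose $f$ is positive and Hölder continuous at zero, and put
$$\alpha_f=\frac1{2f(0)\,\mathbb E|X^0|}-1 .$$
If $\alpha_f>0$, every safe rule needs at least $4\alpha_f(\alpha_f+1)\,n\,\bigl(1-(4\pi^2+o(1))/\ln^2n\bigr)$ old ballots (Theorem 5).

3. *Is this amount sufficient?* It is, including the second term, if $\alpha_f>\frac12$ and the mean loss of a loser is not too large relative to the mean gain of a winner, in the sense of (3) (Theorems 6 and 7). Uniform and Gaussian gains meet these conditions. A sufficiently large society needs exactly eight past rounds for the symmetric unimodal class and exactly four for Gaussian gains.

### 1.4 Relation to other work

**Thresholds in the ViSE model.** The Gaussian pit and the optimal threshold for a known mean were studied by Chebotarev et al. (2018). Malyshev (2021) found the optimal threshold for a general known distribution; it is the share $\tau$ below (see also Barberà and Jackson 2006).

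The closest work is Chebotarev and Afonkin (2024), from which we take the baseline, the reversal of a rule and the shift identity. They argue heuristically that the sign of $\mu$ is easy to learn wherever it is needed, and they suggest studying rules that estimate $\mu$ from past proposals. We know of no earlier upper or lower bound on the record needed for safety.

**Rules that adapt.** In Chebotarev and Ivanova (2026), agents who know their expected gains vote to change the threshold. Gersbach and Tejada (2024) let the threshold depend on the proposal. Bhatt et al. (2026) let it depend on time and turnout within one vote, in order to identify the majority's preference. Using earlier cases in place of an unknown prior is the empirical Bayes idea of Robbins (1956). As in Bulow and Klemperer (1996), we count the extra resources with which an uninformed procedure matches an informed one.

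**Methods.** The lower bound starts from two standard facts about Boolean functions, the Margulis–Russo formula and the level-1 inequality (see O'Donnell 2014). We derive the versions needed. Theorem 4 uses a monotonicity argument in the style of Efron (1965). A correction of order $1/\ln^2n$ is familiar from the speed of fronts with a cutoff (Brunet and Derrida 1997). Here too it comes from slow passage near a double root, but no result on fronts is used.

### 1.5 Basic notation

| Notation | Meaning |
|---|---|
| $K,\ J$ | Numbers of supporting ballots, current and old |
| $q=1-p,\ \ t=\ln(q/p)$ | Probability and log-odds of opposition |
| $\mu^+,\ \mu^-$ | $\mathbb E(X^\mu\mid X^\mu>0)$ and $\mathbb E(X^\mu\mid X^\mu<0)$ |
| $\tau=-\mu^-/(\mu^+-\mu^-)$ | Share of supporters at which a proposal breaks even |
| $F(p)$ | Probability of acceptance |
| $\bar x,\ \bar y$ | Means of $K/n$ and $J/M$, given acceptance |
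| $\lambda=M/n,\ \ L=\ln n$ | Memory in rounds; logarithm of society's size |

The letters $c$ and $C$ denote positive constants that may change from line to line.

The *reversal* of $V$ is $V^{\rm rev}(\mathbf b)=1-V(\mathbf 1-\mathbf b)$, and $V$ is *neutral* if $V^{\rm rev}=V$. Changing the sign of every current and past gain gives the shift identity
$$G_V(-\mu)=G_{V^{\rm rev}}(\mu)-n\mu.\tag{1}$$
So $V$ is safe if and only if $G_V$ and $G_{V^{\rm rev}}$ are both nonnegative for $\mu\le0$. In particular, the reversal of a safe rule is safe.

Section 2 solves the smallest case. Section 3 restates safety in terms of vote shares, and Section 4 gives a rule for every $n$. Sections 5 and 6 prove the lower and upper bounds, which Section 7 combines. The appendices contain a Gaussian inequality and an estimate of binomial tails.

## 2 A motivating example: two agents and five old ballots

Let $n=2$, with gains uniform on $[\mu-1,\mu+1]$ and $-1<\mu\le0$. Then $\mu^+=p$ and $\mu^-=-q$. Let $P(p)$ be the probability that a rule accepts, given that the agents disagree. We have
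$$G_V(\mu)\le 2p^3-2pq(q-p)P(p),$$
with equality for rules that follow the agents whenever they agree. Settling disagreements by a fair coin therefore produces a pit at small $p$.

Suppose four old ballots are available. Write $P(p)=\sum_j\binom4jv_jp^jq^{4-j}$, where $v_j$ is the acceptance probability given a disagreement and $J=j$. Safety as $p\to0$ requires $v_0=v_1=0$ and $6v_2\le1$. Applied to the reversed rule, it requires $6(1-v_2)\le1$. These conditions are incompatible.

With five old ballots, follow the agents when they agree, and otherwise follow the majority of the old ballots. This rule is neutral, and $P(p)\le10p^3$. Since $pq(q-p)\le1/(6\sqrt3)<1/10$, the rule is safe. Two agents with uniform gains thus need exactly five old ballots.

## 3 What a safe rule must do

Given all ballots, the expected total gain offered by the proposal is $K\mu^++(n-K)\mu^-$. Hence, when $0<p<1$ and $F(p)>0$,
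$$G_V(\mu)=n(\mu^+-\mu^-)\,F(p)\,(\bar x-\tau).\tag{2}$$
Safety requires $\bar x\ge\tau$. Here $\tau$ depends only on the gain distribution, while $\bar x$ depends only on the rule and $p$. We bound the two separately.

Call a family *$\alpha$-bounded* if
$$\frac{|\mu^-|}{\mu^+}\le\Bigl(\frac qp\Bigr)^{\alpha}\qquad\text{for all }\mu\le0\text{ with }p>0.\tag{3}$$
Call a rule *$\alpha$-protective* if it is neutral, rejects when all ballots are 0, and satisfies
$$\bar x\ge\frac{q^\alpha}{p^\alpha+q^\alpha}\qquad\text{for all }p\in(0,\tfrac12].$$

**Lemma 1.** *An $\alpha$-protective rule is safe on every $\alpha$-bounded family.*

*Proof.* Since $\tau/(1-\tau)=|\mu^-|/\mu^+$, formula (2) gives $G_V(\mu)\ge0$ for $\mu\le0$ with $p>0$. If $p=0$, the rule rejects. Now apply (1). ∎

**Lemma 2.**

(a) *Every symmetric unimodal family is 1-bounded.*

(b) *The Gaussian family is $(\pi/2-1)$-bounded.*

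(c) *Suppose $f(0)>0$ and $f(x)-f(0)=O(|x|^\eta)$ for some $\eta\in(0,1]$. Put $s=q-p$. Then, as $\mu\uparrow0$,*
$$2(\tau-p)=(\alpha_f+1)\,s\,\bigl(1+O(s^\eta)\bigr).$$

*Proof.* (a) Let $\mu\le0$, $p>0$, and $f_0=f(|\mu|)$. On $(0,\infty)$ the density of $X^\mu$ is at most $f_0$, so $\Pr(X^\mu>x)\ge p-f_0x$. Integration gives $p\mu^+\ge p^2/(2f_0)$. Also, $q-p=2\int_0^{|\mu|}f\ge2|\mu|f_0$. Therefore
$$\frac{q|\mu^-|}{p\mu^+}=1+\frac{|\mu|}{p\mu^+}\le1+\frac{q-p}{p^2}=\frac{q^2}{p^2}.$$

(b) See Appendix A.

(c) Combine the identity $\mu=(\mu^+-\mu^-)(p-\tau)$ with the expansions $\mu^+-\mu^-=2\mathbb E|X^0|+O(|\mu|)$ and $s=2f(0)|\mu|(1+O(|\mu|^\eta))$. ∎

For uniform gains $\alpha_f=1$, and for Gaussian gains $\alpha_f=\pi/2-1$. Each of these two families is therefore $\alpha_f$-bounded. Both also satisfy the hypothesis of the next result, which extends the failure of fixed quotas to all rules that remember at most one round.

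**Proposition 3.** *If $n\ge2$ and $\tau\to1$ as $p\downarrow0$, then $M_f(n)\ge n+1$.*

*Proof.* Let $V$ be safe, and let $h$ be the least value of $K+J$ on profiles with $V>0$. As $p\downarrow0$, the distribution of the profile given acceptance concentrates on those with $K+J=h$, with weights proportional to $V$. Since $\bar x\ge\tau\to1$, all such profiles with $V>0$ have $K=n$. Hence $V=0$ whenever $K<n$ and $K+J\le n$.

The same argument for $V^{\rm rev}$ gives $V=1$ whenever $K>0$ and $K+J\ge M$. If $M\le n$, a profile with $K=1$ and $J=\max\{M-1,0\}$ falls under both conclusions, a contradiction. ∎

## 4 A safe rule for a society of any size

Give each agent a second ballot, equal to the majority of that agent's last fifteen votes. Apply majority rule to the resulting $2n$ ballots, with a fair coin at a tie.

**Theorem 4.** *For every $n$, this rule is 1-protective. Hence $M_{\rm uni}(n)\le15n$.*

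*Proof.* The rule is neutral and rejects when all ballots are 0. Let $p\le\frac12$. Let $p'=1-q'$ be the probability that a second ballot equals 1, and put $N_d=\binom{15}{(15+d)/2}$ for $d=1,3,\dots,15$. Up to a positive factor, $q'-e^{3t}p'$ equals
$$\sum_dN_d\sinh\frac{t(d-3)}2\ \ge\ \frac{\sinh t}2\sum_dN_d(d-3).$$
The inequality holds because $(d-3)/2$ is an integer not less than $-1$. The last sum is $2^{14}(\kappa-3)$, where $\kappa=6435/2048>3$ is the expected absolute margin of fifteen fair votes. Thus $q'/p'\ge(q/p)^3$.

Let $K'\sim\operatorname{Bin}(n,p')$ count the supporting second ballots. Binomial probabilities are log-concave, so
$$\frac{\Pr(\text{accept}\mid K=k)}{\Pr(K'=n-k)}=\frac12+\sum_{i\ge1}\frac{\Pr(K'=n-k+i)}{\Pr(K'=n-k)}$$
is nondecreasing in $k$. Hence $n\bar x$ is at least the mean $m$ of $K$ given a tie.

Given a tie, $K$ has weights $\binom nk^2\vartheta^k$, where $\vartheta=pq'/(qp')\ge(q/p)^2\ge1$. The identity $k\binom nk=(n-k+1)\binom n{k-1}$ gives $\mathbb EK^2=\vartheta\,\mathbb E(n-K)^2$ for this distribution. Consequently,
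$$m^2-\vartheta(n-m)^2=(\vartheta-1)\operatorname{Var}K\ge0 .$$
So $m/(n-m)\ge q/p$ and $\bar x\ge q$. Lemmas 1 and 2(a) complete the proof. ∎

**Remark 1.** Some restriction on the distribution is needed. Let the gains be $\mu\pm1$ with equal probabilities. Then $p=\frac12$ for all $|\mu|<1$, so old ballots carry no information there. Letting $\mu\to-1$ forces rejection whenever $K<n$. Letting $\mu\to1$ forces acceptance whenever $K>0$. For $n\ge2$, no memory is enough.

## 5 How much memory is necessary

In an unfavorable environment, accepted proposals must have unusually high current support, so acceptance must be rare. But the acceptance probability can fall only at a rate set by how unusual the accepted ballots are. With too little memory, it cannot fall fast enough.

**Theorem 5.** *Suppose $f$ is positive and Hölder continuous at zero, and $\alpha=\alpha_f>0$. Then*
$$M_f(n)\ge4\alpha(\alpha+1)\,n\Bigl(1-\frac{4\pi^2+o(1)}{\ln^2n}\Bigr).$$

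*Proof.* Put $\beta=\alpha+1$ and $\lambda_*=4\alpha\beta$. Let $V$ be safe with memory $\lambda n$, where $\lambda<\lambda_*$. By adding ballots that the rule ignores, we may assume $\lambda\ge\lambda_*/2$. By passing to $V^{\rm rev}$ if necessary, we may assume $F(\frac12)\ge\frac12$. Constants below depend only on $f$.

Write $p=(1-s)/2$, and set
$$\rho(s)=-\frac2n\ln F(p),\qquad A=2(\bar x-p),\qquad B=2(\bar y-p).$$
Differentiating $F$ gives $pq\,F'(p)=\mathbb E[V\cdot(K+J-(n+M)p)]$, that is,
$$\rho'(s)=\frac{2(A+\lambda B)}{1-s^2}.\tag{4}$$

A centered ballot $Z$ satisfies $\mathbb Ee^{aZ}\le e^{a^2/8}$ for all real $a$ (Hoeffding 1963). Using this, and Jensen's inequality given acceptance, we get
$$e^{(nA^2+MB^2)/2}\ \ge\ \mathbb E\,e^{2A(K-np)+2B(J-Mp)}\ \ge\ F(p)\,e^{nA^2+MB^2}.$$
Hence
$$\rho\ge A^2+\lambda B^2.\tag{5}$$

Put $s_1=L^{-3/\eta}$, with $\eta$ as in Lemma 2(c). That lemma and (2) give
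$$A\ge bs\quad\text{for }0<s\le s_1,\qquad\text{where }b=\beta-CL^{-3}>1.\tag{6}$$
We can therefore define $\omega(s)\ge0$ on $(0,s_1]$ by $\rho=s^2(b^2+\lambda\omega^2)$.

By (4), (5) and the Cauchy–Schwarz inequality, $\rho'\le2\sqrt{(1+\lambda)\rho}\,/(1-s^2)$. Thus
$$\sqrt{\rho(s)}\le\sqrt{(2\ln2)/n}+\sqrt{1+\lambda}\,\operatorname{artanh}s .$$
Since $b$ stays bounded away from 1, it follows that $\omega(s_0)<1$ at $s_0=C/\sqrt n$ for a suitable $C$.

We claim that $A+\lambda B\le s(b+\lambda\omega)$ wherever $\omega\le1$. If $\omega=0$, then (5) and (6) force $A=bs$ and $B=0$. Otherwise, (5) places $(A,B)$ in an ellipse whose boundary passes through $(bs,\omega s)$. The tangent at that point gives
$$\lambda(B-\omega s)\le-\frac b\omega(A-bs)\le-(A-bs),$$
which proves the claim.

Substituting the claim into (4), we obtain, wherever $\omega\le1$ and $s\le s_1$,
$$s\,\frac{d(\omega^2)}{ds}\le\frac2\lambda\Bigl[\frac{b+\lambda\omega}{1-s^2}-b^2-\lambda\omega^2\Bigr]\le-2\Bigl[\bigl(\omega-\tfrac12\bigr)^2+\frac{\delta^2}4\Bigr],\tag{7}$$
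where $\delta^2=\lambda_*/\lambda-1-CL^{-3}$. If this last expression is not positive, the theorem's bound already holds.

Otherwise, (7) shows that $\omega$ decreases strictly on $[s_0,s_1]$ and stays in $[0,1)$. Separating variables and using the symmetry of the denominator about $\frac12$, we find
$$\ln\frac{s_1}{s_0}\le\int_0^1\frac{\omega\,d\omega}{(\omega-\frac12)^2+\delta^2/4}=\frac12\int_0^1\frac{d\omega}{(\omega-\frac12)^2+\delta^2/4}<\frac\pi\delta .$$
The left side is $(\frac12+o(1))L$. Hence $\lambda_*/\lambda\le1+(4\pi^2+o(1))/L^2$. ∎

**Remark 2.** The bound approaches its limit slowly. For uniform gains and $\lambda=7$, one may take $b=2$, $s_0=2.5/\sqrt n$, $s_1=1/20$ and $\delta=0.36$ in the proof. This excludes seven rounds for $n\ge10^{11}$. We have not tried to optimize this number.

## 6 How much memory is sufficient

### 6.1 Rules with a moving threshold

Let $u=2K/n-1$ be the current vote margin, and let $g$ be an odd increasing function on $[-1,1]$. Draw $U$ uniformly from $(-\frac12,\frac12)$. The rule $V_g$ accepts when
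$$J+U>j(K),\qquad\text{where }\ j(k)=\frac M2\Bigl(1-g\Bigl(\frac{2k}n-1\Bigr)\Bigr).$$
Thus, the less support earlier proposals received, the more the current one needs. The rule is neutral and monotone, and it gives all agents the same expected gain.

**Theorem 6.** *Let $\alpha>\frac12$ and $\lambda_*=4\alpha(\alpha+1)$.*

(i) *For $M=\lceil\lambda_*n\rceil$ and $g(u)=u/(2\alpha)$, the rule $V_g$ is $\alpha$-protective for all sufficiently large $n$.*

(ii) *Let $0<a<2\pi$ and $M=\lceil\lambda_*n/(1+a^2/\ln^2n)\rceil$. For all sufficiently large $n$, some rule $V_g$ is $\alpha$-protective.*

We prove both parts together, taking
$$g(u)=\frac{u\,(1+\zeta(|u|))}{2\alpha},\qquad\beta=\alpha+1,\qquad u_1=\frac{L^{3/4}}{\sqrt n},\qquad u_2=L^{-1/2}.$$
For (i), let $\zeta=0$.

For (ii), we bend the threshold so that it imitates equality in (7). Fix $a'\in(a,2\pi)$. Let $\chi$ be a smooth nondecreasing function that equals $y-\ln\sqrt{u_1u_2}$ for $y\in[\ln u_1,\ln u_2]$ and is constant on each side of $[\ln u_1-1,\ln u_2+1]$. Choose it with its first three derivatives bounded independently of $n$, and put
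$$\zeta(u)=\frac{a'}L\tan\Bigl(\frac{a'}L\,\chi(\ln u)\Bigr).$$
For large $n$ we have $|\chi|\le L/4$, so the argument of the tangent is at most $a'/4<\pi/2$ in absolute value. Hence $\zeta=O(1/L)$ and $(u\,d/du)^i\zeta=O(L^{-2})$ for $i=1,2,3$. Moreover,
$$u\zeta'(u)=\zeta(u)^2+a'^2/L^2\qquad\text{on }[u_1,u_2].\tag{8}$$

The local weight of a current ballot, measured in old ballots, is $w(u)=\lambda g'(u)=-j'(k)$. In both cases,
$$w=2\beta+O(1/L),\qquad w^{(i)}(u)=O\bigl(L^{-2}(|u|+u_1)^{-i}\bigr)\quad(i=1,2).\tag{9}$$
Since $\alpha>\frac12$, there is a constant $v_0<1$ with $|g(u)|\le v_0|u|$ for large $n$. In particular, $V_g$ rejects when all ballots are 0.

### 6.2 Proof of Theorem 6

Fix $t\ge0$ and let $S(j)=\Pr(J+U>j)$. Given acceptance, $K$ has weights
$$W(k)=\binom nke^{-tk}S(j(k)).$$
We must show that their mean is at least
$$k_0=n(1+u_0)/2,\qquad\text{where }u_0=\tanh(\alpha t/2).$$
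Throughout, $u$ stands for $2k/n-1$. All estimates are uniform in $t$ and hold for large $n$.

**Step 1: very unfavorable environments.** Choose an integer $i$ with $\beta<i<2\beta$. By (9), $j(k)-j(k+1)\ge i$. The ratio of consecutive binomial probabilities gives $S(j-1)\ge ce^tS(j)$ for $j\ge(1-v_0)M/2$. There is therefore a constant $t_0$ such that, for $t\ge t_0$,
$$S(j(k+1))\ge(ce^t)^iS(j(k))\ge e^{\beta t}S(j(k)).$$
Then $W(k)\big/\bigl[\binom nke^{\alpha tk}\bigr]$ is nondecreasing in $k$. So the mean of $W$ is at least that of the binomial weights $\binom nke^{\alpha tk}$, which is $k_0$.

From now on $t\le t_0$. Thus $u_0$ is comparable to $t$ and bounded away from 1. Put $m=t+u_1$.

**Step 2: smoothing.** Lemma 8 in Appendix B provides a smooth approximation $T$ of $S$. For real $k\in[0,n]$, define
$$\Lambda(k)=\ln\Bigl[\binom nke^{-tk}T(j(k))\Bigr],$$
using the gamma function for the binomial coefficient. Let $\psi$ be the digamma function and $h(u)=t-2\operatorname{artanh}g(u)$. The lemma gives
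$$\Lambda'(k)=\psi(n-k+1)-\psi(k+1)-t+w(u)\,[h(u)+\Omega]+O(1/n),\tag{10}$$
where $\Omega>0$. If $|u|$ is bounded away from 1, this becomes
$$\Lambda'(k)=\ell(u)+w(u)\Omega+O(1/n),\qquad\ell(u)=-2\operatorname{artanh}u-t+w(u)h(u).\tag{11}$$

**Step 3: the slope at the target.** For $0<\gamma<1$ and $0\le u<1$, comparison of power series gives
$$\operatorname{artanh}(\gamma u)\le\gamma\Bigl(1-\frac{1-\gamma^2}3u^2\Bigr)\operatorname{artanh}u .$$
Apply this at $u_0$ with $\gamma=(1+\zeta(u_0))/(2\alpha)\le v_0$. Since $2\operatorname{artanh}u_0=\alpha t$ and $w=2\beta(\lambda/\lambda_*)(1+\zeta+u\zeta')$, we obtain
$$\ell(u_0)\ge t\,[\beta Q(u_0)+cu_0^2],\qquad Q=\frac\lambda{\lambda_*}(1+\zeta+u\zeta')(1-\zeta)-1 .$$

In case (i), $Q\ge0$. In case (ii), $Q=O(L^{-2})$ everywhere, and there are three ranges.

- On $[u_1,u_2]$, (8) gives $(1+\zeta+u\zeta')(1-\zeta)=1+a'^2/L^2+O(L^{-3})$. Hence $Q\ge0$, because $a'>a$.
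- If $u_0\ge u_2$, then $cu_0^2\ge c/L$ dominates $Q$.
- If $u_0\le u_1$, then $m=O(u_1)$ and $tQ=O(L^{-2}u_1)=o(1/(nm))$.

In all cases,
$$\ell(u_0)\ge ct^3-o\bigl(1/(nm)\bigr).\tag{12}$$

**Step 4: the slope near the target.** Put
$$\xi=L^{3/5}/\sqrt n=o(u_1),\qquad\Delta=m^3+\frac1{nm}\ge cn^{-3/4}.$$
Consider the window $|u-u_0|\le\xi$, where $|u|+u_1$ is comparable to $m$. There $h=O(m)$, $-C\le h'<0$, and $h''=O(m+L^{-2}/m)$. Together with (9), this gives
$$D_0:=-\ell'(u_0)\in[1,C],\qquad\ell''(u)=O(m+L^{-2}/m).$$
The error in replacing $\ell$ by its tangent at $u_0$ is thus $O(\xi^2m+\xi^2L^{-2}/m)=o(\Delta)$.

In the window, Lemma 8 gives $\Omega\ge c/(nm)$. Also, $t^3\ge m^3/4-u_1^3$, and both $u_1^3$ and $1/n$ are $o(\Delta)$. With $k_*=\lceil k_0\rceil$, (11) and (12) now yield
$$\Lambda'(k)\ge c\Delta-\frac{2D_0}n(k-k_*)\qquad\text{for }|u-u_0|\le\xi.\tag{13}$$

**Step 5: the slope far below the target.** Let $u\le u_0-\xi/2$. The digamma difference in (10) has derivative at most $-4/(n+2)$, so its value at $k$ exceeds its value at $k_0$ by at least $u_0-u$. Moreover, $h(u)\ge h(u_0)$, $h(u_0)=O(t)$, and
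$$t\,|w(u)-w(u_0)|=O\bigl((u_0-u)/L\bigr).$$
For $u\ge u_0/2$, the last estimate follows from the bound on $w'$ in (9). For $u<u_0/2$, it follows from $t=O(u_0-u)$ and $w=2\beta+O(1/L)$. Hence
$$\Lambda'(k)\ge\ell(u_0)+\tfrac12(u_0-u)-O(1/n)\ge0,\tag{14}$$
by (12) and $1/(nm)=o(\xi)$.

**Step 6: summation.** Let $D=\lfloor n\xi/3\rfloor$. Integrating (13), for $0\le d\le D$ we get
$$\Lambda(k_*+d)-\Lambda(k_*)\ge c\Delta d-\frac{D_0d^2}n,\qquad\Lambda(k_*-d)-\Lambda(k_*)\le-c\Delta d-\frac{D_0d^2}n .$$
By Lemma 8, $\ln W=\Lambda+O(m^2)$ in the window and $\ln W=\Lambda+O(1)$ everywhere. By (14), each $k<k_*-D$ therefore has $W(k)\le Ce^{\Lambda(k_*)}e^{-cL^{6/5}}$.

Pair $k_*+d$ with $k_*-d$, drop the positive terms with $k>k_*+D$, and use $n^2e^{-cL^{6/5}}\to0$. This gives
$$e^{-\Lambda(k_*)}\sum_k(k-k_*)W(k)\ \ge\ 2\sum_{d=1}^Dd\,e^{-D_0d^2/n}\sinh(c\Delta d-Cm^2)-o(1).$$

A term on the right can be negative only if $d=O(m^2/\Delta)=O(1/u_1)=o(\sqrt n)$. Such terms total $o(nm^2)$ in absolute value. The terms with $\sqrt n\le d\le2\sqrt n$ contribute at least $cn^{3/2}\Delta\ge cL^{3/4}nm^2$. Since $nm^2\ge L^{3/2}$, the right side is positive. The mean of $W$ thus exceeds $k_*\ge k_0$. ∎

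## 7 The least memory

**Theorem 7.** *Suppose $f$ is positive and Hölder continuous at zero, $\alpha=\alpha_f>\frac12$, and the family is $\alpha$-bounded. Then*
$$M_f(n)=4\alpha(\alpha+1)\,n\Bigl(1-\frac{4\pi^2+o(1)}{\ln^2n}\Bigr).$$
*This holds for uniform gains with leading constant $8$, and for Gaussian gains with leading constant $\pi(\pi-2)$. The expansion with constant $8$ also holds for $M_{\rm uni}(n)$.*

*Proof.* Theorem 5 gives the lower bound. Theorem 6(ii) and Lemma 1 give the upper bound on letting $a\uparrow2\pi$. Lemma 2 verifies the hypotheses for the two families. Finally, $M_{\rm uni}(n)$ is at least the memory needed for uniform gains. It is at most the memory of any 1-protective rule, by Lemmas 1 and 2(a). ∎

For $\alpha=1$, the rule in Theorem 6(i) is especially simple. It remembers eight rounds and accepts when
$$4K+J>6n,$$
with a fair coin at equality. This is majority rule with weight 4 on each current ballot and weight 1 on each old one. For all sufficiently large $n$, it is safe on every symmetric unimodal family, whereas no rule remembering seven rounds is safe even on the uniform one. For Gaussian gains the corresponding weight tends to $\pi$, and the least whole number of rounds is four.

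**Remark 3.** The weighted rule keeps most of the benefit of voting. At $\mu=0$, the correlation between $K$ and $4K+J$ is $\sqrt{2/3}$. By (2) and the central limit theorem, the rule's expected gain there is asymptotically $\sqrt{2/3}\approx82\%$ of that of simple majority, which is optimal among voting rules in that environment.

## 8 Conclusion

**Memory in place of knowledge.** For individualists with symmetric unimodal gains, a bounded number of past rounds lets one fixed rule match a baseline that is told whether times are good or bad. The rule needs to know neither the mean, nor the scale, nor the shape of the distribution. Within this class, uniform gains are asymptotically the hardest case.

**Where the difficulty lies.** The lower bound comes from mildly unfavorable environments, with $q-p$ between about $n^{-1/2}$ and a small constant. Over most of this range, the sign of $\mu$ is inferred correctly with high probability. What matters is the average quality of the rare proposals that are accepted anyway. Our theorems concern the sign of that average, and the deficits they rule out may be very small.

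**Beyond the settings studied.** We have not shown that eight rounds suffice for every $n$; the bound proved for all $n$ is fifteen. When $\alpha_f\le\frac12$, or when the family is not $\alpha_f$-bounded, the exact constant remains open. Theorem 5 is not always sharp there, since its constant tends to zero with $\alpha_f$ while Proposition 3 can still require a full round. We have also kept the environment constant over the remembered rounds and the strategies fixed. Drifting environments, groups, and voters who try to influence future thresholds are not covered.

## Appendix A. The Gaussian family is $(\pi/2-1)$-bounded

By scaling, take unit variance and $\mu=-z\le0$. Write $\phi=\phi(z)$ for the standard normal density, $s=q-p$, and $\theta=2/\pi$. Then $p\mu^+=\phi-zp$ and $q|\mu^-|=\phi+zq$. We must prove
$$\ln\frac{\phi+zq}{\phi-zp}\le\frac1\theta\ln\frac qp .$$
Both sides vanish at $z=0$. Their derivatives are $\phi/[(\phi+zq)(\phi-zp)]$ and $\phi/(\theta pq)$. It therefore suffices to show that
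$$H(z)=(\phi+zq)(\phi-zp)-\theta pq\ge0 .$$
We have $H(0)=0$ and $H(z)\to0$ as $z\to\infty$. Differentiation gives $H'=zR$, where
$$R=(1+\theta)\frac{\phi s}z-2pq,\qquad R'=\phi s\Bigl[1-\theta-(1+\theta)\,\frac{1-2z\phi/s}{z^2}\Bigr].$$

The expansion $s/(2z\phi)=\sum_{k\ge0}z^{2k}/(2k+1)!!$ shows that $(1-2z\phi/s)/z^2$ is the average of $1/(2k+3)$ with weights $z^{2k}/(2k+1)!!$. As $z$ grows, these weights move toward larger $k$, so the average decreases to zero. The bracket is therefore increasing and eventually positive.

Thus $R$ decreases on an initial interval, possibly empty, and then increases to its limit 0. It changes sign at most once, from positive to negative. Since $H$ vanishes at both ends of $[0,\infty)$, it is nonnegative. ∎

## Appendix B. Binomial tails

**Lemma 8.** *Fix $t_0>0$ and $v_0<1$. Let $J\sim\operatorname{Bin}(M,p)$ with $t=\ln(q/p)\in[0,t_0]$, and let $S(j)=\Pr(J+U>j)$. There is a smooth positive function $T$, depending on $M$ and $p$, with the following property. For $j=M(1-v)/2$ with $|v|\le v_0$, put $\nu=t+|v|+M^{-1/2}$. Then, uniformly for large $M$,*
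$$\ln S(j)=\ln T(j)+O(\nu^2),\qquad-(\ln T)'(j)=t-2\operatorname{artanh}v+\Omega+O(1/M),$$
*where $\Omega\ge c/(M\nu)$.*

*Proof.* Let $Z$ be the log-odds of a $\operatorname{Beta}(j+\frac12,M-j+\frac12)$ variable. Its density is proportional to $e^{(j+1/2)z}(1+e^z)^{-M-1}$. Put $T(j)=\Pr(Z\le-t)$. By the beta representation of binomial tails, $T=S$ at half-integers. Between them, $S$ is linear.

Let $Y$ be distributed as $-t-Z$ given $Z\le-t$, and put $\Omega=\mathbb EY$. The densities of $Z$ form an exponential family in $j$, so
$$-(\ln T)'=t+\Omega+\mathbb EZ,\qquad(\ln T)''=\operatorname{Var}Y-\operatorname{Var}Z .$$
Here $\mathbb EZ=\psi(j+\frac12)-\psi(M-j+\frac12)=-2\operatorname{artanh}v+O(1/M)$ and $\operatorname{Var}Z=O(1/M)$.

The logarithmic derivative of the density of $Y$ at $y>0$ is
$$\frac{Mv}2-\frac{M+1}2\tanh\frac{t+y}2 .$$
On $[0,1/(M\nu)]\subseteq[0,\nu]$ it is $O(M\nu)$, so the density varies there by a bounded factor. Hence $\Pr(Y>1/(2M\nu))\ge c$, and $\Omega\ge c/(M\nu)$.

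Since $|v|\le v_0<1$ and $\nu$ is bounded, the same derivative is at most $-cM\nu$ for $y\ge C\nu$. So $Y$ is stochastically dominated by $C\nu$ plus an exponential variable with mean $O(1/(M\nu))=O(\nu)$. This gives $\mathbb EY^2=O(\nu^2)$.

It follows that $(\ln T)'=O(\nu)$ and $T''/T=O(\nu^2)$. After a slight increase of $v_0$, these bounds hold on the whole interval between the half-integers adjacent to $j$. On that interval $T$ varies by a bounded factor, so $S/T$ is bounded above and below. The error of linear interpolation gives $S/T=1+O(\nu^2)$, which proves the first formula. ∎
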